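# Optimal Convergence Rates of a Self-Scaling Variable Metric Algorithm Without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the member θ = 1, φ = 0 (self-scaling BFGS) of Oren's family of variable metric algorithms, with every step of unit length and no safeguard. On every convex quadratic that has a minimum, the best of the first N iterates has error O(1/N²). The error is reduced by a factor ε within O(√κ log(1/ε)) iterations, where κ is the condition number in the initial metric. The bounds depend neither on the dimension nor on the scale of the initial matrix, and their order, that of conjugate gradients, is optimal. They hold although the objective function may increase sharply along the way. A linear rate of the same order, and two-step superlinear convergence, are also obtained sufficiently near a nondegenerate minimum of a function with Lipschitz Hessian. By contrast, the member θ = φ = 0 can need a number of iterations proportional to κ.

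## 1. Introduction

We consider the minimization of a smooth function $f$ of $n$ variables whose gradient $g$ can be evaluated. A variable metric algorithm generates the points

$$x_{k+1}=x_k-\alpha_kD_kg_k, \tag{1}$$

and revises the positive definite matrix $D_k$ by means of $p_k=x_{k+1}-x_k$ and $q_k=g_{k+1}-g_k$. As in [8], a prime denotes transposition, the index $k$ is usually dropped, and one or two stars indicate the indices $k+1$ or $k+2$. The self-scaling updates of Oren and Luenberger [8], [9] are

$$D^*=\gamma\Big(D-\frac{Dqq'D}{q'Dq}+\theta\,(q'Dq)\,\ell\ell'\Big)+\frac{pp'}{p'q},\qquad \ell=\frac{p}{p'q}-\frac{Dq}{q'Dq}, \tag{2}$$

where $\gamma=\varphi\,g'p/g'Dq+(1-\varphi)\,p'q/q'Dq$ and $\theta,\varphi\in[0,1]$.

With exact line searches on a quadratic, these algorithms reproduce the conjugate gradient method. They therefore have two properties, however large $n$ may be.

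(a) The error in $f$ after $N$ steps is $O(1/N^2)$, uniformly in the condition number $\kappa$.

(b) The error is reduced by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps.

Oren [8] proposed to take $\alpha_k=1$, which destroys conjugacy. He proved that convergence on quadratics is still two-step superlinear, and he left open the effect of $\theta$ and $\varphi$. His proof rests on a matrix function of size at least $n^2$ and gives no rate that is uniform in $n$. Yet large problems are the ones for which he recommended self-scaling.

We prove that, for $\theta=1$ and $\varphi=0$, properties (a) and (b) survive the removal of the line search, the error being measured at the best iterate so far. The algorithm uses one gradient per iteration. It uses no function values and no information about the spectrum.

Most of the later theory of self-scaling assumes a line search. Shanno and Phua [13] recommended, on numerical evidence, scaling only the first update. Nocedal and Yuan [7] proved global convergence of a self-scaling BFGS method with inexact searches, and showed that the step sizes needed for superlinear convergence need not tend to one. Al-Baali [1] obtained superlinear convergence by restricting the scaling factors.

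For unscaled updates with unit steps, Rodomanov and Nesterov [12] proved the linear rate $1-1/\kappa$ on quadratics when an upper bound for the Hessian is known. For BFGS their superlinear bound takes effect after about $n\log\kappa$ steps. With Wolfe searches, a linear rate of order $1/\kappa$ is proved in [4] and the rate $O(1/N)$ in [2], for wider classes of convex functions. The closest accelerated bound known to us is reported in [14]. It concerns BFGS with Wolfe searches on a class of linear-predictor objectives. All of these analyses treat runs in which $f$ decreases.

Here $f$ need not decrease, and this is the main difficulty. The usual proofs of acceleration combine the value of $f$ with a distance to the solution ([5], [6]). A unit step can multiply the error in $f$ by a factor of order $\kappa^2$, so a fixed combination of this kind is not monotone. We use instead a family of filtered errors and take the least of their convex combinations, with a penalty for reducing the weight of $f$. When a step overshoots, the weight of $f$ is set to zero. The resulting penalty turns out to be smaller than the progress made in the adjacent steps.

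Sections 2 and 3 prepare the proof, and Section 4 contains the main theorems. Section 5 treats the choice $\theta=0$ and nonquadratic functions.

## 2. The Algorithm and Its Reduced Form

For $\theta=1$ and $\varphi=0$ the method is as follows.

**Algorithm 1.** Take any $x_0$ and any symmetric positive definite $D_0$, and repeat these steps.

*Step* 1. If $g=0$, stop.

*Step* 2. Put $p=-Dg$, $x^*=x+p$ and $q=g^*-g$.

*Step* 3. Put

$$D^*=\frac{p'q}{q'Dq}\Big(I-\frac{pq'}{p'q}\Big)D\Big(I-\frac{qp'}{p'q}\Big)+\frac{pp'}{p'q}. \tag{3}$$

If the algorithm stops, we regard the sequence $x_k$ as constant from then on.

Until Section 5, let $f(x)=f^0+\frac12(x-x^0)'H(x-x^0)$, with $H\ne0$ positive semidefinite. Let $\mu$ and $L$ be the least positive and the greatest eigenvalues of $D_0H$, and put

$$\kappa=L/\mu,\qquad r^2=\min\{(x_0-x)'D_0^{-1}(x_0-x): f(x)=f^0\}.$$

Neither $\kappa$ nor $Lr^2$ changes when $D_0$ is multiplied by a positive number.

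Set $e=H^{1/2}(x-x^0)$ and $R=H^{1/2}DH^{1/2}$. We work in the range of $H$, where $R$ is positive definite. With $z=H^{1/2}p=-Re$, we have $p'q=z'z>0$ and $q'Dq=z'Rz$. Thus (3) is defined and preserves positive definiteness. It becomes

$$R^*=\frac{z'z}{z'Rz}\,PRP+\Pi,\qquad \Pi=\frac{zz'}{z'z},\quad P=I-\Pi .$$

It is convenient to take the scaling factor out of the matrix. With $A_0=R_0$ and $a_{-1}=1$, induction gives $R_k=A_k/a_{k-1}$, where

$$e_{k+1}=e_k-\frac{A_ke_k}{a_{k-1}},\qquad a_k=\frac{e_k'A_k^3e_k}{e_k'A_k^2e_k},\qquad A_{k+1}=P_kA_kP_k+a_k\Pi_k . \tag{4}$$

The eigenvalues of every $A_k$ lie in $[\mu,L]$. For $e\neq0$, define

$$X=e'A^{-1}e,\qquad F=e'e,\qquad Y=e'Ae,\qquad b=\frac{Y}{e'A^2e},$$

$$d=bY,\qquad \tau=ab,\qquad \rho_k=\frac1{a_{k-1}b_k},\qquad \delta=(1-\rho)^2 .$$

Then $F=2(f-f^0)$ and $X_0=r^2$. The Cauchy–Schwarz inequality gives $\tau\ge1$ and $1/L\le b\le X/F$.

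An exact line search would lead to $\bar e=Pe=e-bAe$, and $\rho$ is the ratio of the actual step to the exact one. Thus $e^*=\bar e+(1-\rho)bAe$. The second term is orthogonal to $\bar e$, has squared length $\delta d$, and lies in the eigenspace of $A^*$ for the eigenvalue $a$. Direct calculation gives

$$\bar e'\bar e=F-d,\qquad F-F^*=(1-\delta)d,\qquad W:=\bar e'A^*\bar e=(\tau-1)Y,\qquad Y^*=W+\delta\tau Y. \tag{5}$$

We call a step *regular* if $\rho\le2$, and an *overshoot* otherwise. The overshoots are exactly the steps that increase $f$.

## 3. Estimates for One and Two Steps

For $s>0$, introduce

$$F(s)=s\,e'(A+sI)^{-1}e,\qquad G(s)=F-F(s)=e'A(A+sI)^{-1}e,\qquad Q(s)=\frac{sG(s)^2}{Y}.$$

The filtered error $F(s)$ increases to $F$ as $s\to\infty$, and $G(s)\le Y/s$. Moreover,

$$F(s)/s\to X,\qquad Q(s)/s\to F^2/Y\qquad (s\to0). \tag{6}$$

For the point $\bar e$, put

$$\bar F(s)=s\,\bar e'(A^*+sI)^{-1}\bar e,\qquad v(s)=\frac{\bar e'A^*(A^*+sI)^{-1}\bar e}{d}.$$

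The function $v$ is nonnegative and nonincreasing. Our first proposition is a form of the continued fraction recursion of the Lanczos process; see [3].

**PROPOSITION 1.** *The number $\bar F(s)$ is the minimum of $s\,y'(A+sI)^{-1}y$ over the points $y$ of the line $e+\mathbb R\,Ae$. With $\sigma=bs$, $v=v(s)$ and $h=1+\sigma(1+v)$,*

$$G(s)=\frac{d(1+v)}h,\qquad Q(s)=\frac{d\sigma(1+v)^2}{h^2},\qquad F(s)-\bar F(s)=hQ(s), \tag{7}$$

$$F^*(s)=\bar F(s)+\frac{\delta d\,s}{a+s}. \tag{8}$$

*Proof.* Both $\bar F(s)$ and the stated minimum equal

$$s\max\{2y'e-y'(A+sI)y:\ y\perp Ae\}.$$

Since $e'A^2(A+sI)^{-1}e=Y-sG(s)$, minimizing along the line gives

$$F(s)-\bar F(s)=\frac{sG(s)^2}{Y-sG(s)}.$$

Also $dv=F-d-\bar F(s)$, so that $d(1+v)=YG(s)/(Y-sG(s))$. Solving for $G(s)$ yields (7). Equation (8) follows from the orthogonal decomposition of $e^*$. ∎

**PROPOSITION 2.** *At a regular step, $F(s)-F^*(s)\ge(1-\delta/\tau)\,Q(s)$ for all $s>0$.*

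*Proof.* By (7), $h\ge1+\sigma$ and $Q(s)\ge d\sigma/(1+\sigma)^2$. The last term of (8) equals $\delta d\sigma/(\tau+\sigma)$. Since $\delta\le1\le\tau$,

$$\frac{F(s)-F^*(s)}{Q(s)}\ge 1+\sigma-\frac{\delta(1+\sigma)^2}{\tau+\sigma}=\frac{1+\sigma}{\tau+\sigma}\big(\tau-\delta+\sigma(1-\delta)\big)\ge\frac{\tau-\delta}{\tau}.\qquad∎$$

An overshoot is treated together with the step after it, which removes the component of the error along the overshooting direction. The use of two steps and a weaker norm recalls the analysis of the Cauchy–Barzilai–Borwein method in [11].

Write $t_+=\max(t,0)$, and define three nondecreasing functions of $u\ge0$:

$$\alpha(u)=\frac{4u}{2+u},\qquad \beta(u)=\frac{1+u}{2+u},\qquad 
\chi(u)=\begin{cases}1-\dfrac{(1-u)_+^2}{2(1+u)^2},&u\ge1/7,\\[2mm] 0,&u<1/7.\end{cases}$$

From now on, $u$ stands for $v(1/b)$. By (7),

$$G(1/b)=\beta(u)\,d\ge d/2. \tag{9}$$

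**PROPOSITION 3.** *At an overshoot, $a^*\ge1/b$ and*

$$F(s)-F^{**}(s)\ge\chi(u)\,Q(s)\qquad(0<s\le1/b), \tag{10}$$

$$F(1/b)-F^{**}(1/b)\ge\alpha(u)\,d. \tag{11}$$

*Proof.* Write $B=A^*$ and $y=Be^*$. By (4), $e^{**}=(I-B/a)\bar e$. Apply Proposition 1 to step $k+1$, bounding the minimum on the line by the value at $e^{**}$. Since $\delta^*d^*=(y'e^{**})^2/y'y$ and $a^*=y'By/y'y$, we obtain

$$F^{**}(s)\le s\,(e^{**})'(B+sI)^{-1}e^{**}+s\,\frac{(y'e^{**})^2}{y'By}. \tag{12}$$

The identity

$$\frac{(1-\lambda/a)^2}{\lambda+s}=\frac1{\lambda+s}+\frac{\lambda}{a^2}-\frac{2a+s}{a^2}\,\frac{\lambda}{\lambda+s}$$

shows that the first term in (12) equals $\bar F(s)+sa^{-2}\big(W-(2a+s)dv\big)$.

For the second term, $\delta>1$ gives $a\delta d=\delta\tau Y\ge W$. Hence

$$y'By=a^3\delta d+\bar e'B^3\bar e\ge a^2W+\bar e'B^3\bar e .$$

By the Cauchy–Schwarz inequality,

$$(y'e^{**})^2=\big(\bar e'B(I-B/a)\bar e\big)^2\le W\,\bar e'B(I-B/a)^2\bar e\le W\big(W+a^{-2}\bar e'B^3\bar e\big).$$

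The second term is therefore at most $sW/a^2$. Using (5) and then maximizing over $1/\tau$, we find

$$F^{**}(s)-\bar F(s)\le d\sigma\Big(\frac{2(1-v)}\tau-\frac{2+\sigma v}{\tau^2}\Big)\le\frac{d\sigma(1-v)_+^2}{2+\sigma v}. \tag{13}$$

At $\sigma=1$, subtraction of (13) from the last equation of (7) gives (11).

For $\sigma\le1$, put $c=(1-v)_+^2/(1+v)^2\le1$. We have $h=(2+\sigma v)-(1-\sigma)$, $h\ge1+\sigma$ and $2h\ge2+\sigma v$. Thus (7) and (13) give

$$\frac{F(s)-F^{**}(s)}{Q(s)}\ge h\Big(1-\frac{ch}{2+\sigma v}\Big)\ge(1+\sigma)(1-c)+\frac{c(1-\sigma)}2 .$$

The right side is nonnegative, and it is at least $1-c/2$ when $c\le2/3$. Now $v\ge u$, and $u\ge1/7$ implies $c\le9/16$. This proves (10).

Finally,

$$a^*\ge\frac1{b^*}\ge\frac{a^2\delta d}{Y^*}=\frac{a\,\delta\tau}{\delta\tau+\tau-1}\ge\frac{a\tau}{2\tau-1}\ge\frac a\tau=\frac1b .\qquad∎$$

A regular step can make almost no progress, namely when $\delta$ and $\tau$ are both near 1. The next proposition shows that the following step then benefits. Let

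$$\omega=\frac{\delta\tau}{\tau-1}\in[0,\infty]$$

be the ratio of the two parts of $Y^*$ in (5).

**PROPOSITION 4.** *Let $k\ge1$ and $e_k\ne0$.*

1. *If steps $k-1$ and $k$ are regular, then $\delta/\tau\le8/9$ for at least one of them.*
2. *If step $k$ is an overshoot, then $\omega_{k-1}<\infty$ and $u_k\ge\omega_{k-1}/(\omega_{k-1}+6)$.*

*Proof.* Expand $e_k$ in orthonormal eigenvectors of $A_k$, with eigenvalues $\lambda_i$ and coefficients $c_i$. Let $\xi$ be a random variable that takes the value $b_k\lambda_i$ with probability $\lambda_ic_i^2/Y_k$. Then

$$E\xi=1,\qquad E\xi^2=\tau_k,\qquad E\frac1{1+\xi}=\beta(u_k).$$

Write $\omega=\omega_{k-1}$. By (5), $\xi$ has mass at least $m=\omega/(1+\omega)$ at the point $t=b_ka_{k-1}=1/\rho_k$. (If $\omega=\infty$, then $m=1$.)

1. If $\omega<1$, then $\delta/\tau<(\tau-1)/\tau^2\le1/4$ at step $k-1$. Otherwise $m\ge1/2$, and
$$\t\tau_k-1\ge\tfrac12(1-t)^2=\frac{\delta_k}{2\rho_k^2}\ge\frac{\delta_k}8 .$$
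Since $\delta_k\le1$, this gives $\delta_k/\tau_k\le8/9$.

2. Here $t<1/2$, so $m<1$. Jensen's inequality, applied to the remaining mass, gives
$$\beta(u_k)\ge\frac m{1+t}+\frac{(1-m)^2}{2-m(1+t)}.$$
The right side is nonincreasing in $t\in[0,1]$. At $t=1/2$ it equals $(2\omega+6)/(3\omega+12)=\beta\big(\omega/(\omega+6)\big)$. ∎

## 4. Convergence in the Quadratic Case

Fix $N\ge1$, and suppose that $\eta=\min_{0\le k\le N}F_k$ is positive. Our aim is to show that $N=O(\sqrt{LX_0/\eta})$. Multiplying $e_0$ by a constant multiplies every $e_k$ by that constant and leaves the $A_k$ unchanged. We may therefore assume that

$$\eta=\sqrt{X_0/\eta}. \tag{14}$$

Let $s_1<\dots<s_J$ be the distinct numbers among $\eta^{-2},1/b_0,\dots,1/b_{N-1}$. For $t\in[0,1]^J$, put $w_0=1$ and $w_j=w_{j-1}t_j^2$. Define

$$\Phi_k(t)=\frac{X_k}{\eta^2}+\sum_{j=1}^J(w_{j-1}-w_j)F_k(s_j)+w_JF_k+\sum_{j=1}^J\frac{2(1-t_j)}{\sqrt{s_j}},\qquad \Psi_k=\min_t\Phi_k(t). \tag{15}$$

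The penalty was suggested by the logarithmic integral in Szegő's theory of orthogonal polynomials, but none of that theory is needed.

Clearly $\Psi_k\ge0$. Choose $t_j=0$ where $s_j=\eta^{-2}$, and $t_j=1$ elsewhere. Since $F(s)\le sX$, this choice and (14) give

$$\Psi_0\le2X_0/\eta^2+2\eta=4\eta,\qquad \sqrt{b_0}\le\sqrt{X_0/F_0}\le\eta. \tag{16}$$

The next proposition explains the form of the penalty. Whenever the minimizing $t$ reduces the weight of $F$, the filtered errors decrease faster in inverse proportion.

**PROPOSITION 5.** *Let $k<N$, and let $t$ minimize $\Phi_k$. Then $0<w_Jd\le2\sqrt b$, and for $0\le i\le J$,*

$$\frac{F^2}{\eta^2Y}+\sum_{j=1}^i(w_{j-1}-w_j)Q(s_j)\ge\frac1{w_iY}. \tag{17}$$

*Proof.* Define $T_j$ by

$$\sum_{l\ge j}(w_{l-1}-w_l)F(s_l)+w_JF=w_{j-1}F(s_j)+T_j. \tag{18}$$

Explicitly,

$$T_j=\sum_{l>j}(w_{l-1}-w_l)\big(F(s_l)-F(s_j)\big)+w_JG(s_j).$$

Hence $w_JG(s_j)\le T_j\le w_jG(s_j)$, and $T_j$ is $t_j^2$ times a quantity independent of $t_j$.

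As a function of $t_j$ alone, $\Phi_k$ equals $T_j-2t_j/\sqrt{s_j}$ plus a constant. At a minimum, therefore, $t_j>0$ and $T_j\le t_j/\sqrt{s_j}$, with equality if $t_j<1$. Taking $s_j=1/b$ and using (9), we get $w_Jd\le2\sqrt b$.

If $t_j<1$, then $s_jG(s_j)^2\ge t_j^2/w_j^2=1/(w_{j-1}w_j)$. Consequently

$$(w_{j-1}-w_j)Q(s_j)\ge\Big(\frac1{w_j}-\frac1{w_{j-1}}\Big)\frac1Y .$$

This inequality is trivial if $t_j=1$. Summing over $j$ and using $F\ge\eta$ gives (17). ∎

**PROPOSITION 6.** *If step $k<N$ is regular, then*

$$\Psi_k-\Psi_{k+1}\ge\Delta_k:=\sqrt b\,\Big(2(1-\delta)+\frac\delta2\Big(1-\frac1\tau\Big)\Big)\ge\frac{\sqrt b}2\Big(1-\frac\delta\tau\Big). \tag{19}$$

*Proof.* Evaluate $\Phi_{k+1}$ at a minimizer $t$ of $\Phi_k$, and put $y=w_Jd/\sqrt b\in(0,2]$. By (5), (6), Proposition 2 and (17),

$$\Psi_k-\Psi_{k+1}\ge(1-\delta)w_Jd+\frac{1-\delta/\tau}{w_JY}=\sqrt b\,\Big((1-\delta)\Big(y+\frac1y\Big)+\frac{\delta(1-1/\tau)}{y}\Big)\ge\Delta_k .$$

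The last inequality of (19) follows from $\delta\le1$. ∎

We say that a *cascade of $l$ pairs* starts at $k$ if steps $k,k+2,\dots,k+2l-2$ are all overshoots. Define the nonnegative, nondecreasing function

$$U(u)=\inf_{y>0}\Big(\alpha(u)\,y+\beta(u)\min(y,1)+\frac{\chi(u)}y\Big).$$

Treating $y\le1$ and $y\ge1$ separately gives

$$U\ge\min\big\{2\sqrt{\chi(\alpha+\beta)},\ \beta+2\sqrt{\chi\alpha}\big\}. \tag{20}$$

**PROPOSITION 7.** *Suppose that a cascade of $l\ge1$ pairs starts at $k$, and that $k+2l\le N$. Then*

$$Lb_k\ge2^{l-1},\qquad \Psi_k-\Psi_{k+2l}\ge\sqrt{b_k}\,\big(U(u_k)-2\big).$$

*Proof.* If steps $j$ and $j+2$ are overshoots, Proposition 3 gives

$$b_{j+2}=\frac1{a_{j+1}\rho_{j+2}}<\frac{b_j}2 .$$

Since every $b_j\ge1/L$, the first assertion follows.

Let $t$ minimize $\Phi_k$, and let $i$ be the index with $s_i=1/b$, where $b=b_k$. Define $\hat t$ by keeping $t_1,\dots,t_{i-1}$, setting $\hat t_i=0$, and setting $\hat t_j=1$ for $j>i$. Put $w=w_{i-1}$ and $y=wd/\sqrt b$. By (18),

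$$\Phi_k(t)-\Phi_k(\hat t)=T_i+\sum_{j\ge i}\frac{2(1-t_j)}{\sqrt{s_j}}-2\sqrt b,$$

where

$$0\le T_i=wG(s_i)-\sum_{j\ge i}(w_{j-1}-w_j)G(s_j).$$

Let $c=\min(1,1/y)$, so that $cwY\le\sqrt{s_i}$. For $j\ge i$,

$$c\,(w_{j-1}-w_j)G(s_j)\le 2cw(1-t_j)\frac Y{s_j}\le\frac{2(1-t_j)}{\sqrt{s_j}} .$$

Since $T_i\ge cT_i$, it follows from (9) that

$$\Phi_k(t)-\Phi_k(\hat t)\ge cwG(s_i)-2\sqrt b=\sqrt b\,\big(\beta(u)\min(y,1)-2\big). \tag{21}$$

Apart from its penalty, $\Phi(\hat t)$ involves only $X$ and $F(s_1),\dots,F(s_i)$. The coefficient of $F(s_i)$ is $w$. Apply (11) to this term, and apply (10), (6) and (17) to the others. The result is

$$\Phi_k(\hat t)-\Phi_{k+2}(\hat t)\ge\alpha(u)wd+\frac{\chi(u)}{wY}=\sqrt b\,\Big(\alpha(u)\,y+\frac{\chi(u)}y\Big). \tag{22}$$

Each later pair of the cascade starts at an index $j$ with $s_i\le1/b_j$. By (10) and (6), it does not increase $\Phi(\hat t)$. Adding (21) and (22) completes the proof. ∎

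Thus a cascade may increase $\Psi$, by at most $2\sqrt{b_k}$. The crucial fact is that the preceding step has already paid for this.

**PROPOSITION 8.** *If step $k-1$ is regular and step $k$ is an overshoot, then*

$$\tfrac{19}{20}\Delta_{k-1}+\sqrt{b_k}\,\big(U(u_k)-2\big)\ge\tfrac1{50}\sqrt{b_k}.$$

*Proof.* Let $\delta,\tau,\omega$ refer to step $k-1$, and put $t=1/\tau$. Since $b_{k-1}=\tau\rho_kb_k>2\tau b_k$,

$$\frac{\Delta_{k-1}}{\sqrt{b_k}}\ge V:=\sqrt{\frac2t}\,\Big(2(1-\delta)+\frac{\delta(1-t)}2\Big).$$

The quantity $V$ decreases as $\delta$ increases. If $\omega\le\Omega$, then $\delta\le\min\{1,\Omega(1-t)\}$. In particular,

$$V\ge\frac{(1+t)^2}{\sqrt{2t}}\ge\frac{16}9\sqrt{\frac32}\qquad\text{if }\omega\le1. \tag{23}$$

We claim that also

$$V\ge\frac1{\sqrt{2\Omega(\Omega-1)}}\qquad\text{if }\omega\le\Omega\text{ and }\Omega\ge\tfrac32. \tag{24}$$

Put $t_1=1-1/\Omega$. For $t\le t_1$, we have $V\ge(1-t)/\sqrt{2t}\ge(1-t_1)/\sqrt{2t_1}$, which is (24).

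For $t>t_1$, put $c=1-\Omega(1-t)\in[0,1]$. The bracket in $V$ is then at least

$$2c+\frac{(1-c)^2}{2\Omega}\ge\frac{1+c}{2\Omega}.$$

Moreover, $\sqrt{t/t_1}=\sqrt{1+c/(\Omega-1)}\le1+c$. These two bounds again give (24).

By Proposition 4, $u_k\ge\omega/(\omega+6)$. In each row of Table 1, the values of $\alpha,\beta,\chi$ correspond to the left endpoint of the range of $\omega$. The bound for $U(u_k)$ then follows from (20), or from $U\ge0$ in the first row. The bound for $V$ follows from (23) or (24) at the right endpoint, or from $V\ge0$ in the last row.

**Table 1**

| $\omega$ | $\alpha$ | $\beta$ | $\chi$ | $U(u_k)\ge$ | $V\ge$ |
|---|---|---|---|---|---|
| $[0,1]$ | – | – | – | 0 | 2.17 |
| $[1,3/2]$ | 4/15 | 8/15 | 23/32 | 1.40 | 0.81 |
| $[3/2,2]$ | 4/11 | 6/11 | 7/9 | 1.60 | 0.50 |
| $[2,3]$ | 4/9 | 5/9 | 41/50 | 1.76 | 0.28 |
| $[3,4]$ | 4/7 | 4/7 | 7/8 | 1.98 | 0.20 |
| $[4,\infty)$ | 2/3 | 7/12 | 89/98 | 2.13 | 0 |

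In every row, $U(u_k)+\frac{19}{20}V\ge2.02$. ∎

We can now prove the main result. Put $C=4400$. No attempt has been made to reduce this constant.

**THEOREM 1.** *Let $f$ be a convex quadratic that attains its minimum. For every $x_0$, every positive definite $D_0$ and every $N\ge1$, Algorithm 1 satisfies*

$$\min_{0\le k\le N}f(x_k)-f^0\le\frac{C^2}2\,\frac{Lr^2}{N^2}.$$

*Proof.* We may assume $\eta>0$ and (14). Starting at index 0, divide the steps into blocks. A regular step forms a block by itself, and an overshoot forms a block with the step after it. Stop at the last block boundary $N'\le N$, so that $N'\ge N-1$. Group consecutive blocks of the same kind into maximal runs. Runs of regular steps then alternate with cascades.

Add the inequalities of Propositions 6 and 7. Every cascade that does not start at 0 is preceded by a regular block, and Proposition 8 applies to it. For a cascade starting at 0, use $U\ge0$. We obtain

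$$\Psi_0+2.02\sqrt{b_0}\ \ge\ \frac1{20}\sum_{\text{regular blocks}}\Delta_k+\frac1{50}\sum_{\text{starts of cascades}}\sqrt{b_k}. \tag{25}$$

A run of $m$ regular blocks contains at least $(m-1)/2$ disjoint pairs of consecutive steps. By Proposition 4 and (19), each such pair contains a step with $\Delta_k\ge1/(18\sqrt L)$. The run therefore contributes at least $(m-1)/(720\sqrt L)$ to the right side of (25).

By Proposition 7, a cascade of $l$ pairs contributes at least

$$\frac{2^{(l-1)/2}}{50\sqrt L}\ge\frac{2l+1}{200\sqrt L}.$$

Every run of regular blocks, except possibly the last, is followed by a cascade. The right side of (25) is thus at least $(N'-1)/(720\sqrt L)$. By (14) and (16),

$$N\le2+720\cdot6.02\sqrt{LX_0/\eta}\le C\sqrt{LX_0/\eta},$$

where we used $LX_0\ge F_0\ge\eta$. Since $X_0=r^2$ and $F=2(f-f^0)$, the theorem follows. ∎

**THEOREM 2.** *Under the same assumptions, let $M=\lceil C\sqrt{2\kappa}\,\rceil$. Then*

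$$\min_{0\le j\le k}f(x_j)-f^0\le2^{-\lfloor k/M\rfloor}\big(f(x_0)-f^0\big)\qquad(k\ge0), \tag{26}$$

$$f(x_k)-f^0\le\kappa^3\,2^{-\lfloor k/M\rfloor}\big(f(x_0)-f^0\big)\qquad(k\ge2). \tag{27}$$

*Proof.* Any pair $(x_j,D_j)$ can be regarded as the initial data. The condition number of $R_j$ is at most $\kappa$, so the corresponding value of $Lr^2$ is at most $\kappa F_j$. By Theorem 1, $F$ is halved within $M$ further steps. Hence, for each $i$, there is an index $k_i\le iM$ with $F_{k_i}\le2^{-i}F_0$. This proves (26).

For (27), take $i=\lfloor k/M\rfloor$ and divide the steps into blocks starting at $k_i$. By (6) and Propositions 2 and 3, $X$ does not increase from one block boundary to the next. At each boundary, therefore,

$$F\le LX\le LX_{k_i}\le\kappa F_{k_i}.$$

If $k\ge2$ is not a boundary, then $k-1$ is one. In that case $F_k\le\kappa^2F_{k-1}$, because $\|I-A_{k-1}/a_{k-2}\|\le\kappa$. ∎

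*Comments.* The index $k=1$ must be excluded from (27), since an arbitrarily large $D_0$ makes the first step arbitrarily bad.

The orders in Theorem 1 and in (26) cannot be improved uniformly in $n$. For $D_0=I$, induction on (3) shows that $x_k-x_0$ lies in the span of $g_0,\dots,g_{k-1}$. The classical lower bounds for such methods, of orders $Lr^2/N^2$ and $\sqrt\kappa\log(1/\varepsilon)$, are obtained on quadratics of large dimension [6, Section 2.1].

## 5. The Choice of Parameters and Nonquadratic Functions

The experiments in [8] used $\theta=\varphi=0$. With unit steps, this choice has neither property (a) nor property (b). The following example follows the pattern of Powell's two-variable analysis of unscaled updates [10].

**PROPOSITION 9.** *For every $\kappa\ge12$, there is a two-variable quadratic problem with condition number $\kappa$ on which (1) and (2), with unit steps and $\theta=\varphi=0$, give*

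$$f(x_k)-f^0\ge\tfrac13\big(f(x_0)-f^0\big)\qquad(0\le k\le\kappa/12).$$

*Proof.* Take $H=I$. Suppose that $D$ has eigenvalues $1$ and $\lambda<1$, and let $c_1,c_2\neq0$ be the corresponding components of $e$. Put $y=\lambda c_2^2/c_1^2$.

The step is $-(c_1,\lambda c_2)$, and $e^*=(0,(1-\lambda)c_2)$. The matrix $D^*$ has eigenvalue 1 along the step. Its other eigenvalue is $\lambda^*=\lambda(p'p/p'Dp)^2$. Consequently,

$$\lambda^*=\lambda\Big(\frac{1+\lambda y}{1+\lambda^2y}\Big)^2,\qquad y^*=\frac{\lambda^*}{\lambda y},\qquad \frac{F^*}F=\frac{(1-\lambda)^2}{1+\lambda/y}.$$

Start with $\lambda=1/\kappa$ and $y=1$. As long as $\lambda\le2/\kappa$ and $\frac12\le y\le2$, each step increases $\log\lambda$ and $|\log y|$ by at most $8/\kappa$, and $F^*/F\ge1-8/\kappa$. Since $8/12<\log2$, these conditions persist for $k\le\kappa/12$. Hence $F_k\ge(1-8k/\kappa)F_0\ge F_0/3$. ∎

We return to Algorithm 1. Because Theorem 2 is uniform in the dimension, it carries over locally to nonquadratic functions.

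Let $g(x^0)=0$, let $H=\nabla^2f(x^0)$ be positive definite, and write $|x|_H^2=x'Hx$. Assume that, for some $\Lambda>0$, the function $f$ is twice continuously differentiable on the ball $\Lambda|x-x^0|_H\le1$ and satisfies there

$$\|H^{-1/2}\nabla^2f(x)H^{-1/2}-I\|\le\Lambda|x-x^0|_H .$$

Define $\mu,L,\kappa$ and $M$ from $D_0H$ as before. We do not require $D_0$ to be close to $H^{-1}$.

**THEOREM 3.** *There is a number $c>0$, depending only on $\mu$ and $L$, with the following property. If $\Lambda|x_0-x^0|_H\le c$, then Algorithm 1 is well defined and*

$$|x_k-x^0|_H^2\le32\,\kappa^3\,2^{-\lfloor k/(2M)\rfloor}\,|x_0-x^0|_H^2\qquad(k\ge2). \tag{28}$$

*Unless the algorithm terminates, $|x_{k+2}-x^0|_H/|x_k-x^0|_H\to0$.*

*Proof.* The algorithm is invariant under affine changes of variables, so take $H=I$ and $x^0=0$. Constants below depend only on $\mu$ and $L$. With $\epsilon=\Lambda(|x|+|x^*|)$, we have

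$$|g-x|\le\epsilon|x|,\qquad |q-p|\le\epsilon|p|. \tag{29}$$

We divide the run into phases. Suppose that a phase starts at $(\tilde x,\tilde D)$, where $\tilde D$ has condition number at most $2\kappa$. Suppose also that either $\tilde D=D_0$ or the spectrum of $\tilde D$ lies in $[1/(4\kappa),4\kappa]$.

Consider the run on $\frac12|x|^2$ from the same data. End the phase at the first iterate of that run with $|x|\le|\tilde x|/2$. By Theorem 1, this takes at most $2M$ steps. Before then, $|x|/|\tilde x|$ is bounded below by $1/2$ and, by Theorem 2, above by a constant. Each updated matrix of this run has an eigenvalue 1 and condition number at most $2\kappa$.

On a neighborhood of fixed size of such states, one step of the quadratic run is a Lipschitz function of $(x/|\tilde x|,D)$. Here matrices are measured in the operator norm, and the Lipschitz constant does not depend on $n$. By (29), a step on $f$ differs from that step by $O(\Lambda|\tilde x|)$. Induction over at most $2M$ steps shows that the two runs differ by $O(\Lambda|\tilde x|)$ throughout the phase, provided $\Lambda|\tilde x|$ is small enough.

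The actual run therefore ends the phase with $|x|^2\le|\tilde x|^2/2$. The condition number of $D$ has grown by at most $O(\Lambda|\tilde x|)$, and $D$ has an eigenvalue within $O(\Lambda|\tilde x|)$ of 1. The increases in the condition number are bounded by a geometric series, whose sum is at most $\kappa$ when $c$ is small. The hypotheses thus hold at the start of every phase.

Within a phase, the quadratic run satisfies $|x|^2\le16\kappa^3|\tilde x|^2$, except possibly at $k=1$. This follows from (27) and, for the first step of a later phase, from the bound on the spectrum of $\tilde D$. Inequality (28) follows.

The numbers $\epsilon_k$ are now summable, and the spectra of the $D_k$ stay in a fixed compact subset of $(0,\infty)$. Let $\Pi=pp'/p'p$ and $P=I-\Pi$. By (29),

$$D^*=\frac{p'p}{p'Dp}\,(PDP+\Pi D\Pi)+O(\epsilon).$$

Passing from $D$ to $PDP+\Pi D\Pi$ preserves the trace and decreases $\operatorname{Tr}D^2$ by $2|PDp|^2/|p|^2$. The ratio $\operatorname{Tr}D^2/(\operatorname{Tr}D)^2$ is nonnegative and unaffected by scaling. For fixed $n$, it follows that $\sum_k|P_kD_kp_k|^2/|p_k|^2<\infty$.

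In particular $|PD^{-1}p|=o(|p|)$, and so $|Px|=o(|x|)$ by (29). Finally, $x^*$ is the sum of $Px$ and a multiple of $p$ of length $O(|x|)$, while

$$(I-D^*)p=D^*(q-p)=O(\epsilon|p|).$$

Therefore $x^{**}=(I-D^*)x^*+O(\epsilon|x^*|)=o(|x|)$. ∎

## 6. Conclusion

On convex quadratics, the self-scaling BFGS algorithm with unit steps has the same order of worst-case complexity as the conjugate gradient method. Neither conjugacy nor monotonic decrease of the objective function is needed. The parameters in (2) matter: for $\varphi=0$, the complexity is of order $\sqrt\kappa$ at $\theta=1$ and at least of order $\kappa$ at $\theta=0$.

Several questions remain. The constant $C$ is large, and we have not determined its best value. The neighborhood supplied by the proof of Theorem 3 is very small. The proof of Theorem 1 uses $\theta=1$ in Proposition 1 and $\varphi=0$ in Proposition 3, and we do not know which other members of Oren's family attain the optimal order without line search.
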